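# The Price of Simple Dividend and Reinsurance Strategies for an Insurance Company under Catastrophe Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer facing Brownian risk and compound Poisson catastrophe losses chooses its dividends and its cheap proportional reinsurance. Let $\rho\in(0,1)$ be the ratio of expected losses to premiums. Liang, He and Wu proposed a capped linear retention with a dividend barrier. We prove that some strategy of this shape always earns at least $(1-\rho)/2$ of the optimal return. We then fix $\rho$, the premium rate, the volatility and the initial capital, take the worst loss measure for each discount rate $c$, and let $c\to0$. The fraction that this shape guarantees tends to exactly $1-\rho$. The limit is still $1-\rho$ for feedback retentions with $o(\log\log(1/c))$ monotone pieces and arbitrary dividend policies. In contrast, $O(\log\log(1/c))$ pieces guarantee any prescribed fraction below one.

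**MSC (2020):** Primary 91G05, 93E20; Secondary 60G51.

## 1. Introduction

We study a property insurance company exposed to ordinary business risk and to catastrophe losses. It may cede any proportion of its business on the original terms, and it is valued by its expected discounted dividends up to bankruptcy. We ask how much value is lost when the retention must be a simple function of the reserve.

Without jumps nothing is lost. Højgaard and Taksar [6] proved that a *two-threshold strategy* is optimal: the retention is $\min(x/x_0,1)$ at reserve $x$, and dividends are paid at a barrier. For compound Poisson claims, Azcue and Muler [3] obtained optimal strategies of band type. For barrier strategies without reinsurance, see Avram, Palmowski and Pistorius [2] and Loeffen [8]. Eisenberg and Krühner [4] bound the loss from suboptimal dividend strategies in a Brownian model with exponential utility. Pradhan and Rathia [11] prove, by a density argument, that piecewise constant policies are nearly optimal for regime-switching diffusions.

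Liang, He and Wu [7] added catastrophe jumps to the model of [6] and asserted that a two-threshold strategy remains optimal. Their first-order condition omits the derivative of the jump integral, and each piece of their candidate is inserted in that integral as if it were valid everywhere. We therefore use none of their formulas, and ask instead how far the best strategy of their shape can be improved. We know of no earlier sharp answer, nor of a lower bound on the complexity of a good retention rule.

Our answer is for catastrophes that are losses, with loss ratio $\rho<1$. Fix $\rho$, the premium rate, the volatility and the initial capital. Let $\Theta_n(c)$ be the fraction of the optimal return that retention rules with $n$ monotone pieces can secure for every loss measure, at discount rate $c$. We prove that, as $c\to0$,
$$
\Theta_n(c)\to1-\rho\quad\text{if }\frac{n}{\log\log(1/c)}\to0,\qquad
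\Theta_n(c)\to1\quad\text{if }\frac{n}{\log\log(1/c)}\to\infty .
$$
Two-threshold strategies already attain the first limit. They can thus lose an arbitrarily large factor when $\rho$ is near one, yet in this limit no bounded number of monotone pieces guarantees more.

Section 2 sets up the model. Section 3 treats the HJB equation in the region without dividends. Section 4 gives a verification theorem and the two guarantees. Section 5 constructs the extremal examples and states the main result, and Section 6 concludes.

## 2. Mathematical model with piecewise monotone retention under catastrophe risk

Let
$$X_t=pt+\sigma W_t-S_t,\qquad p,\sigma>0,$$
where $W$ is a standard Brownian motion and $S$ is an independent compound Poisson process. Its Lévy measure $\nu$, the *loss measure*, is a measure on $(0,\infty)$ of finite mass $\lambda$. The discount rate is $c>0$. We assume that $\rho:=p^{-1}\int z\,\nu(dz)\in(0,1)$ and put
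$$\mu=(1-\rho)p,\qquad K=\frac1{1-\rho},\qquad D=\frac{2p^2}{c\sigma^2}.$$

A strategy $\pi$ consists of a predictable retention $a_t\in[0,1]$ and an adapted, nondecreasing, right-continuous dividend process $L$ with $L_{0-}=0$. The reserve and the bankruptcy time are
$$R_t=x+\int_0^ta_s\,dX_s-L_t,\qquad \tau=\inf\{t:R_t\le0\}.$$
We require $\Delta L_t\le(R_{t-}+a_t\Delta X_t)^+$. The return and the optimal return are
$$J(x,\pi)=\mathbf E\int_{[0,\tau]}e^{-ct}dL_t,\qquad V(x)=\sup_\pi J(x,\pi).$$
This is the model of [7] with downward jumps. Its adjusted risk rate is absorbed in $\nu$, and its proportional transaction cost cancels from all ratios. In [7] the mean jump is assumed positive; Remark 5.5 adapts our examples to that convention.

Multiplying $a$ and $L$ by $\theta\in(0,1)$ shows that $V(\theta x)\ge\theta V(x)$. Hence
$$V(x)/x\ \text{ is nonincreasing.}\tag{2.1}$$

A rule $\alpha:(0,\infty)\to[0,1]$ has *$n$ pieces* if $(0,\infty)$ is a union of at most $n$ intervals on each of which $\alpha$ is monotone. It may be discontinuous and may depend on all the data. Let $V_n(x)$ be the supremum of $J(x,\pi)$ over strategies with $a_t=\alpha(R_{t-})$ for some such rule. No restriction is placed on $L$. For fixed $p,\sigma,\rho,x$, define
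$$\Theta_n(c)=\inf\Big\{\frac{V_n(x)}{V(x)}:\ \int z\,\nu(dz)=\rho p\Big\}.$$

We write
$$\mathcal A_af(x)=\tfrac12\sigma^2a^2f''(x)+paf'(x)+\int[f(x-az)-f(x)]\,\nu(dz)-cf(x),$$
using left derivatives at break points. The function
$$\psi(s)=\tfrac12\sigma^2s^2+ps-\int(1-e^{-sz})\,\nu(dz)$$
is convex and increasing on $[0,\infty)$. Let $\Phi>0$ solve $\psi(\Phi)=c$.

## 3. The solution of the HJB equation in the region without dividends

As in Merton's problem [9], a retention proportional to the reserve leads to power functions. With $q=a/x$ we have $\mathcal A_ax_+^\gamma=(\kappa(q,\gamma)-c)x^\gamma$, where
$$\kappa(q,\gamma)=\gamma pq-\tfrac12\gamma(1-\gamma)\sigma^2q^2-\int[1-(1-qz)_+^\gamma]\,\nu(dz).$$

**Lemma 3.1.** *There are $\gamma\in(0,1)$ and $x_0>0$ with $\max_{q\ge0}\kappa(q,\gamma)=\kappa(1/x_0,\gamma)=c$. They satisfy*
$$x_0\ge\frac{(1-\gamma)\sigma^2}{p},\qquad\text{and}\qquad\gamma\le\frac{4K}{\log D}\quad\text{if }D>1.\tag{3.1}$$

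*Proof.* The integral is nondecreasing in $q$, so maximizers lie in $[0,p/((1-\gamma)\sigma^2)]$. The maximum is continuous in $\gamma$. It lies between $H-\lambda$ and $H$, where $H=\gamma p^2/(2(1-\gamma)\sigma^2)$. This gives existence and the first bound.

We have $1-(1-s)_+^\gamma\le\gamma s+\min(s^2,1)$, because the power series of $1-(1-s)^\gamma$ has nonnegative coefficients with sum one. Thus for every $q>0$,
$$\gamma\mu q\le c+\tfrac12\sigma^2q^2+\int\min(q^2z^2,1)\,\nu(dz).$$
Divide by $q^2$ and integrate over $[c/p,\,2p/\sigma^2]$. Since $\int_0^\infty\min(z^2,q^{-2})\,dq=2z$, we get $\gamma\mu\log D\le p+p+2\rho p\le4p$. ∎

Put $\alpha_0(x)=\min(x/x_0,1)$. We compare the HJB equation with the linear equation for the rule $\alpha_0$.

**Theorem 3.2.** *There are functions $g,h$, equal to $x_+^\gamma$ on $(-\infty,x_0]$ and of class $C^2$ with positive derivatives on $(0,\infty)$, such that*
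$$\max_{0\le a\le1}\mathcal A_ag(x)=0,\qquad\mathcal A_{\alpha_0(x)}h(x)=0\qquad(x>0).\tag{3.2}$$
*Put $\ell=g'/g$ and $\beta(x)=x\ell(x)$. Then:*

*(a) $\ell$ is nonincreasing, $\beta$ is nondecreasing, and $h'/h\ge\ell\ge\Phi$.*

*(b) Every maximizer $a$ in (3.2) satisfies $a\ell(x)\ge\Phi$.*

*(c) $g\le h\le Kg$, and*
$$h(y)\le K\,\frac{1-\gamma/2}{1-\gamma}\,g(x_0)e^{\Phi y}\qquad(y\ge x_0).\tag{3.3}$$

*Proof.* By Lemma 3.1 the power function solves both equations on $(0,x_0]$. To continue it, we solve for the highest derivative, as in Schmidli [13]:
$$\tfrac12\sigma^2g''(x)=\inf_{0<a\le1}a^{-2}\Big\{cg(x)-pag'(x)+\int[g(x)-g(x-az)]\,\nu(dz)\Big\}.$$
For increasing $g$, the braces are at least $cg-pag'$. So locally the infimum can be restricted to $a$ bounded away from zero. The right side is then locally Lipschitz in the supremum norm of $(g,g')$, and Picard iteration gives a local $C^2$ continuation. At a first zero of $g'$ we would have $g''>0$, which is impossible. The bound $\frac12\sigma^2g''\le(c+\lambda)g$ prevents explosion. The same argument with $a=1$ constructs $h$.

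(a) Let $f\ge0$ be continuous on $\mathbb R$ and $C^2$ on $(0,\infty)$, with $\mathcal A_af\le0$ there for all $a$. We claim that $f/u$ is nonincreasing on $(0,\infty)$ for $u\in\{g,h\}$.

Fix $y>0$ and put $w=uf(y)/u(y)-f$. Then $w\le0$ on $(-\infty,0]\cup\{y\}$. Suppose that $w$ has a positive maximum over $(-\infty,y]$, at $x$. Choosing $a$ with $\mathcal A_au(x)=0$ gives $0\le\mathcal A_aw(x)\le-cw(x)<0$. So $w\le0$ on $(0,y)$, which is the claim.

Apply the claim with $u=g$ to $f=g(\cdot+d)$ for $d>0$, to $f=g(\theta\,\cdot)$ for $0<\theta<1$, and to $f(x)=e^{\Phi x}$. Then apply it with $u=h$ to $f=g$. This proves (a), and also $g\le h$.

(b) By (a), $g''/g\le\ell^2$ and $g(x-az)\le g(x)e^{-a\ell(x)z}$. Hence $\mathcal A_ag(x)=0$ implies $\psi(a\ell(x))\ge c$.

(c) We use the Wiener–Hopf factorization of $\mathcal A_1$. Put
$$Pf=\tfrac12\sigma^2(f'+\Phi f)+pf,\qquad Qf(y)=\int\nu(dz)\int_0^ze^{-\Phi(z-u)}f(y-u)\,du.$$
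Differentiation gives
$$(Pf)'-\Phi Pf=\tfrac12\sigma^2f''+pf'-\Big(c+\int(1-e^{-\Phi z})\,\nu(dz)\Big)f\tag{3.4}$$
and $(\frac d{dy}-\Phi)(P-Q)f=\mathcal A_1f$. So $e^{-\Phi y}(P-Q)h(y)$ is constant on $[x_0,\infty)$. Since $0\le Qh\le\rho ph\le\rho Ph$,
$$Ph(y)\le Ke^{\Phi(y-x_0)}Pg(x_0)\qquad(y\ge x_0).\tag{3.5}$$
Now $Ph\ge(p+\frac12\sigma^2\Phi)h$, and (3.1) gives $\sigma^2\ell(x_0)\le p\gamma/(1-\gamma)$. Thus (3.5) implies (3.3).

For $y\ge x_0$, the inequality $\beta'\ge0$ gives $g''/g'\ge(\beta-1)/y\ge-(1-\gamma)/x_0\ge-p/\sigma^2$. So $\frac12\sigma^2a^2g''+pag'$ is nondecreasing in $a\in[0,1]$. Taking a maximizer $a$ and using (b),
$$\tfrac12\sigma^2g''+pg'\ge cg+\int[g(y)-g(y-az)]\,\nu(dz)\ge\Big(c+\int(1-e^{-\Phi z})\,\nu(dz)\Big)g.$$
By (3.4), $e^{-\Phi y}Pg(y)$ is nondecreasing on $[x_0,\infty)$, and (3.5) yields $Ph\le KPg$. Since $Ph/h\ge Pg/g$, we get $h\le Kg$. ∎

The return of a barrier strategy involves $h'$, so we also need an upper bound on $h'/h$. It comes from a change of scale of Lamperti type.

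**Lemma 3.3.** *Let $Y(x)=\Phi^{-1}\int_0^x\ell(\max(s,x_0))\,ds$. Then $(h'/h)(Y(x))\le\ell(x)$ for all $x>0$.*

*Proof.* The function $Y$ is concave and $C^1$, with $Y'\ge1$. Write $k=h'/h$ and fix $\theta>1$. While $Y(x)\le x_0$ we have $k(Y(x))=\gamma/Y(x)\le\ell(x)$. Suppose that there is a first $x$ with $k(Y(x))=\theta\ell(x)$. Then $y:=Y(x)>x_0$.

Choose a maximizer $a$ at $x$, taking $a=x/x_0$ if $x\le x_0$. Then $aY'(x)\ge1$. Indeed, for $x\le x_0$ this product is $y/x_0$, and for $x>x_0$ Theorem 3.2(b) applies. At a first contact $k'(y)Y'(x)\ge\theta\ell'(x)$. Since $\ell'\le0$, it follows that $k'(y)\ge\theta a\ell'(x)$.

For $0\le u<x/a$, concavity gives $Y(x-au)\le y-u$. Hence $y-u=Y(x')$ for some $x'\in[x-au,x]$, and $k(y-u)\le\theta\ell(x')\le\theta\ell(x-au)$. Integrating and using Bernoulli's inequality,
$$1-\frac{h(y-z)}{h(y)}\le1-\Big(\frac{g(x-az)}{g(x)}\Big)^{\theta/a}\le\frac\theta a\Big(1-\frac{g(x-az)}{g(x)}\Big).$$
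This is trivially true for $z\ge x/a$ as well. Since $h''/h=k'+k^2$, a term-by-term comparison gives
$$c=\frac{\mathcal A_1h(y)}{h(y)}+c\ \ge\ \frac\theta a\Big(\frac{\mathcal A_ag(x)}{g(x)}+c\Big)=\frac{\theta c}a>c,$$
a contradiction. Let $\theta\downarrow1$. ∎

The derivative $g'$ decreases on $(0,x_0]$, and $g'\ge\Phi g\to\infty$. So it has a global minimum at some $b\ge x_0$. From now on we multiply $g$ and $h$ by a common constant so that $g'(b)=1$. Then
$$g'\ge1,\qquad b\le g(b)=\frac1{\ell(b)}\le\frac1\Phi,\qquad\gamma\le\beta(b)\le1.\tag{3.6}$$

## 4. The return of simple strategies in the control problem

We begin with a standard verification theorem. The rules in its second part are piecewise affine with finitely many pieces, and locally bounded away from zero. Between claims, the reserve equation for such a rule has a unique strong solution, by localization and Nakao's theorem [10]. That theorem gives pathwise uniqueness for bounded Borel coefficients when the diffusion coefficient is bounded away from zero and of locally bounded variation. Near the barrier the coefficients are Lipschitz.

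**Theorem 4.1.** *Let $f\ge0$ be nondecreasing on $\mathbb R$, and continuous and piecewise $C^2$ on $(0,\infty)$.*

*(i) Suppose that on $(0,\infty)$ we have $f'\ge1$ and $f'$ has no upward jumps. If $\mathcal A_{a_t}f(R_{t-})\le0$ before $\tau$ under $\pi$, then $J(x,\pi)\le f(x)$.*

*(ii) Suppose that $f(0+)=0$, and that on $(0,y]$ the function $f$ is $C^1$ with $f'>0$ and $\mathcal A_{\alpha(\cdot)}f\ge0$, for a rule $\alpha$ as above. Let $\pi$ use the rule $\alpha$ and the barrier $y$, and let $\tau_y$ be the hitting time of $y$. Then for $0<x\le y$,*
$$J(x,\pi)\ge\frac{f(x)}{f'(y)},\qquad\mathbf E[e^{-c\tau_y};\tau_y<\tau]\ge\frac{f(x)}{f(y)}.$$
*For $x>y$, $J(x,\pi)=J(y,\pi)+x-y$.*

*Proof.* Let $\tau^j$ be the minimum of $j$ and the exit time of $R$ from $(1/j,j)$. Then $\tau^j\uparrow\tau$, and a lump sum at $\tau$ is possible only if $\tau^j=\tau$ eventually. In case (i), the Meyer–Itô formula [12, Chapter IV] gives
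$$\mathbf E\,e^{-c\tau^j}f(R_{\tau^j})\le f(x)+\mathbf E\int_0^{\tau^j}e^{-ct}\mathcal A_{a_t}f(R_{t-})\,dt-\mathbf E\int_{[0,\tau^j]}e^{-ct}dL_t,$$
because the local time terms are nonpositive and a dividend lowers $f$ by at least its amount. Let $j\to\infty$.

In case (ii) the formula is an equality, with the last term multiplied by $f'(y)$. Its left side tends to zero, which gives the first bound. Stopping also at $\tau_y$ gives the second. For $x>y$ the excess is paid at once. ∎

In particular, $V\le g$.

**Theorem 4.2.** *There is a barrier such that the strategy $\pi_0$ with this barrier and the rule $\alpha_0$ satisfies, for all $x>0$,*
$$J(x,\pi_0)\ge(1-\rho)\max\{1-\tfrac32\gamma,\ e^{\gamma-1}\}\,V(x).$$
*The factor is at least $(1-\rho)/2$. If $D>1$, it is also at least $1-\rho-6/\log D$.*

*Proof.* We give one barrier for each term of the maximum.

*First barrier.* Let $y_1=Y(b)\ge x_0$ and $M_1=Ke^\gamma(1-\gamma/2)/(1-\gamma)$. Note that $K/M_1\ge(1-\gamma)e^{-\gamma/2}\ge1-\frac32\gamma$. Since $e^{\Phi y_1}=e^\gamma g(b)/g(x_0)$, Theorem 3.2(c) gives
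$$g(x)\le h(x)\le M_1g(b)e^{\Phi(x-y_1)}\qquad(x\ge x_0).\tag{4.1}$$
By Lemma 3.3, $h(y_1)/h'(y_1)\ge g(b)$, and hence $h'(y_1)\le M_1$. Theorem 4.1(ii) now gives $J(x,\pi_0)\ge V(x)/M_1$ for $x\le y_1$, and $J(x,\pi_0)\ge g(b)+x-y_1$ for $x\ge y_1$. It remains to show that
$$V(x)\le M_1g(b)+x-y_1\qquad(x\ge y_1).\tag{4.2}$$

Let $g(\hat x)=1/\Phi$. Let $U$ equal $g$ up to $\hat x$ and have slope one afterwards, so that $U\le g$. For $x>\hat x$,
$$U(x-az)\le(U(x)-az)^+\le U(x)e^{-az/U(x)}.$$
Hence $\mathcal A_aU\le U\,[\psi(a/U)-c]\le0$ there, and $V\le U$ by Theorem 4.1(i).

By (4.1), $U(y_1)\le M_1g(b)$. If $y_1\le x\le\hat x$, then (4.1) also gives
$$g(x)\le M_1g(b)+g(x)\big(1-e^{-\Phi(x-y_1)}\big)\le M_1g(b)+x-y_1.$$
Beyond $\max(y_1,\hat x)$ the slope of $U$ is one. This proves (4.2).

*Second barrier.* Let $\xi=g(b)\ge b$ and $M_2=Ke^{1-\gamma}$. Log-concavity gives $g(\xi)\le\xi e^{1-\beta(b)}\le\xi e^{1-\gamma}$, so $h(\xi)\le M_2\xi$. As $h'(0+)=\infty$, the function $h(y)-M_2y$ has a positive maximum over $[0,\xi]$ at an interior point $y_2$. There $h'(y_2)=M_2$.

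With the barrier $y_2$, Theorem 4.1(ii) and the maximality of $y_2$ give $J(x,\pi_0)\ge h(x)/M_2\ge V(x)/M_2$ for $x\le\xi$. For $x\ge\xi$ they give $J(x,\pi_0)\ge x$, while (2.1) gives $V(x)\le xg(\xi)/\xi\le M_2x$.

The last two assertions follow from $e^{-2/3}>\frac12$ and (3.1). ∎

The next theorem shows how many pieces suffice to remove the loss.

**Theorem 4.3.** *Fix $p,\sigma,x>0$ and $\rho,\varepsilon\in(0,1)$. There is $k_2$ such that, for all sufficiently small $c$ and every $\nu$ with loss ratio $\rho$, some barrier and some piecewise affine rule with at most $k_2\log\log(1/c)$ pieces earn at least $(1-\varepsilon)V(x)$.*

*Proof.* Fix $\theta>1$ and put
$$r=\sqrt\rho,\qquad\zeta=\frac{(\theta-1)(1-r)^2}{4\theta},\qquad\theta'=(1-\zeta)\theta\in(1,\theta),\qquad x_*=\max\Big(x,\frac{\sigma^2}{p\zeta}\Big).$$
All limits are as $c\to0$ and are uniform in $\nu$.

*Step 1: a margin in the HJB equation.* Let $\xi\ge x_*$ satisfy $\beta(\xi)\le1$, and let $a=q\xi$ be a maximizer at $\xi$. Define
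$$\phi(u)=a\ell(\xi-au)=\frac{q\,\beta(\xi(1-qu))}{1-qu}\qquad(0\le u<1/q),$$
and $\phi=\infty$ on $[1/q,\infty)$. Put $I(z)=\int_0^z\phi$, so that $e^{-I(z)}=g(\xi-az)/g(\xi)$. We claim that
$$c+\int(1-e^{-\theta I})\,d\nu\le(1-3\zeta)\,\theta p\,\phi(0).\tag{4.3}$$

By Theorem 3.2(a), $|g''(\xi)|\le g'(\xi)/\xi$, so $\sigma^2|g''(\xi)|\le\zeta pg'(\xi)$. Consequently
$$c+\int(1-e^{-I})\,d\nu\le(1+\zeta)p\phi(0),\qquad\int_{z<1/q}z\phi(z)e^{-I(z)}\nu(dz)\le(1+\zeta)p\phi(0).$$
The first inequality follows from $\mathcal A_ag(\xi)=0$. For the second, divide $\mathcal A_ag(\xi)-\mathcal A_{a'}g(\xi)\ge0$ by $a-a'$, let $a'\uparrow a$, and apply Fatou's lemma.

The function $\phi$ is nondecreasing, and $\phi((1-r)z)\le\phi(0)/r$ for $z<1/q$. Splitting the integral $I(z)$ at $(1-r)z$ gives
$$I(z)\le\frac{1-r}r\,z\phi(0)+rz\phi(z).$$
Therefore $\int_{z<1/q}Ie^{-I}d\nu\le(1+\zeta-(1-r)^2)\,p\phi(0)$. Now (4.3) follows from $1-e^{-\theta I}\le1-e^{-I}+(\theta-1)Ie^{-I}$, where $Ie^{-I}=0$ if $I=\infty$.

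*Step 2: the rule.* By (3.1), $\beta(x_*)\le\gamma\max(1,x_*/x_0)\to0$. So $b'=\max(b,x_*)$ satisfies $\beta(b')\le1$ for small $c$.

Let $x_1$ be the first point of $[x_*,b']$ where $\beta\ge(\log D)^{-2}$, or $b'$ if there is none. Let $x_{j+1}$ be the last point of $[x_j,b']$ with $(1-\zeta)\beta(x_{j+1})\le\beta(x_j)$. We reach $x_n=b'$ with
$$n\le2+2\zeta^{-1}\log\log D.$$
Let $q_jx_j$ be a maximizer at $x_j$, and put $d=x_1(1-\zeta)/\zeta$. Define $\alpha$ and $k$ on $(0,d+b']$ by
$$
\begin{aligned}
\alpha(d+s)&=\zeta q_1(d+s),& k(d+s)&=\theta'\ell(x_1)\frac{d+x_1}{d+s}&&(-d<s\le x_1),\\
\alpha(d+s)&=q_js,& k(d+s)&=\theta'\ell(s)&&(x_{j-1}<s\le x_j,\ j\ge2).
\end{aligned}
$$
Extended by its last value, $\alpha$ is a rule with $n$ pieces. Let $f>0$ solve $f'=kf$, and put $f=0$ on $(-\infty,0]$. Note that $k(d+s)\le\theta\ell(s)$ for all $s\in(0,b']$.

We check that $\mathcal A_{\alpha(w)}f(w)\ge0$. Let $w=d+s$, where either $x_{j-1}<s\le x_j$ with $j\ge2$, or $s=x_1$ with $j=1$. Put $a=\alpha(w)=q_js$, and let $\phi$ and $I$ belong to $\xi=x_j$. Monotonicity of $\beta$ gives
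$$ak(w-au)\le\theta\phi(u)\quad(u<1/q_j),\qquad ak(w)\ge(1-\zeta)^2\theta\phi(0),\qquad k'(w)\ge-k(w)/x_*.$$
By (4.3),
$$\frac{\mathcal A_af(w)}{f(w)}\ge(1-\zeta)^3\theta p\phi(0)-c-\int(1-e^{-\theta I})\,d\nu\ge0.$$
On $(0,d+x_1]$ the function $f$ is a power and $\alpha$ is linear. So this quotient is constant there, and hence nonnegative.

*Step 3: the return.* Use the barrier $d+b'$. Theorem 4.1(ii) and $V(x)\le g(x_1)$ give
$$\frac{J(x,\pi)}{V(x)}\ge\frac1{\theta g'(b')}\Big(\frac{g(x_1)}{g(b')}\Big)^{\theta-1}\Big(\frac{\zeta x}{x_1}\Big)^{\theta\beta(x_1)/\zeta}.\tag{4.4}$$
For $D>1$ we have $\psi(c/(2p))\le c$, so $x_0\le b\le1/\Phi\le2p/c$. Either $x_1=x_*$, or else $x_1\le b$ and $\beta(x_1)\le(\log D)^{-2}$. In both cases the last factor of (4.4) tends to one.

If $b'>b$, then $x_1=b'=x_*$ and $g'(b')\le g(x_*)/g(b)\le(x_*/x_0)^{\beta(x_*)}\to1$.

If $b'=b$, then $g'(b')=1$. Since $x_0/x_1\le D$, the bounds (3.3) and (3.1) give, for small $c$,
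$$g(b)\le2eKg(x_0)\le2eKD^\gamma g(x_1)\le2Ke^{1+4K}g(x_1).$$
So the lower limit of (4.4) is at least $\theta^{-1}(2Ke^{1+4K})^{1-\theta}$. This exceeds $1-\varepsilon$ when $\theta$ is close to one. ∎

## 5. Extremal examples

We now show that the constant $1-\rho$ and the order $\log\log(1/c)$ are both sharp. Fix $p,\sigma,x,\rho$, and choose the monetary unit so that $p=1$. Put $\Lambda=\log K$, and fix $\delta\in(0,\frac1{10})$ and an integer $N\ge2$.

**The loss measure.** Let $T_i=\delta^i$, $t_0=0$, $t_i=T_1+\dots+T_i$ and $T=t_N<1$. Define the *cores* and the *dips*
$$C_i=[t_{i-1}+\delta T_i,\ t_i-\delta T_i]\quad(1\le i\le N),\qquad O_i=(\max C_i,\ \min C_{i+1})\quad(1\le i<N).$$
Put $\Gamma_i=A\delta^{-i}$. Let $\Gamma$ be the continuous function on $[0,T]$ that equals $\Gamma_i$ on $C_i$, equals $\delta\Gamma_i$ at $t_i$ for $0\le i\le N$, and is affine in between. Choose $A$ so that $\int_0^T\Gamma=\Lambda$. Then $\Lambda\le NA\le2\Lambda$.

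Let $m(v)=\exp(-\int_0^v\Gamma)$ and $G=\Gamma m$ on $[0,T]$. Extend $\Gamma,m,G$ to $[T,\infty]$ by their values at $T$. Since $\delta\Gamma_{i+1}=\Gamma_i$,
$$\Gamma(v)\ge\Gamma_i\qquad\text{if }1\le i<N,\quad v\ge\min C_i,\quad v\notin O_i.\tag{5.1}$$
For $\eta>0$ set
$$Z=e^{T/\eta},\qquad\nu(dz)=\eta\,G(\eta\log z)\,\mathbf 1_{[1,Z]}(z)\frac{dz}{z^2},\qquad c=\frac{\eta G(T)}Z.\tag{5.2}$$
Then $\int_1^uz\,\nu(dz)=1-m(\eta\log u)$ for $u\ge1$. In particular, the loss ratio is $\rho$.

Below, $M$ denotes a bound of the form $e^{CN}$, where $C$ depends only on $\sigma,x,\rho,\delta$ and may change from line to line. For instance, $G$, $1/G$ and the Lipschitz constant of $G$ are at most $M$. We assume that
$$\eta\le e^{-BN}.\tag{5.3}$$
The constant $B$ is independent of $N$. It is chosen so large that each of the finitely many products $M\eta$ below is as small as required.

The idea is as follows. At reserve $y$ and retention $a$, put $t=\eta\log y$ and $v=\eta\log(y/a)$. The next lemma says that $\Gamma(v)$ is approximately the rate at which value is lost per unit increase of $t$. A good strategy holds $v$ in one dip after another. A monotone piece of a rule can profit from at most one dip.

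**Lemma 5.1.** *Let $y=e^{t/\eta}$, $0<a\le1$ and $u=y/a=e^{v/\eta}\ge1$. Let $F\ge0$ be $C^1$ and piecewise $C^2$, with $F,|F'|,|F''|\le M$ on $(-\infty,t]$. Suppose that $v\ge\delta^2$ or that $F'(t)=F''(t)=0$. Put $f(w)=F(\eta\log w)$ for $w>0$, and $f(w)=0$ otherwise. Then*
$$\frac u\eta\,\mathcal A_af(y)\le m(v)\,[F'(t)-\Gamma(v)F(t)]+M\eta.$$
*If $u\le Z$, the reverse inequality holds with $-M\eta$ in place of $M\eta$.*

*Proof.* Directly from the definition,
$$
\begin{aligned}
\mathcal A_af(y)={}&\frac{\sigma^2\eta}{2u^2}(\eta F''-F')+\frac\eta uF'-\big(c+\nu([u,\infty))\big)F\\
&+\int_{z<u}\big[F(t+\eta\log(1-z/u))-F(t)\big]\,\nu(dz).
\end{aligned}
$$
The first term vanishes unless $1/u\le e^{-\delta^2/\eta}\le\eta/\delta^2$. So it is $O(M\eta^2/u)$.

By Taylor's formula, the integrand differs from $-\eta F'(t)z/u$ by at most $M\eta\,\omega(z/u)$, where $\omega(s)=|s+\log(1-s)|+\log^2(1-s)$. Since $\int_0^1\omega(s)s^{-2}ds<\infty$, the integral equals
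$$-\frac\eta u(1-m(v))F'(t)+O(M\eta^2/u).$$
For $u\le Z$, the choice of $c$ gives
$$c+\nu([u,\infty))=\frac\eta u\int_1^\infty G(v+\eta\log s)\frac{ds}{s^2}=\frac\eta u\,[G(v)+O(M\eta)].$$
For $u>Z$, the left side is $c\ge\eta G(v)/u$. Adding the terms proves the lemma. ∎

**Lemma 5.2.** *Let $\alpha$ have $n$ pieces, and put $v(t)=t-\eta\log\alpha(e^{t/\eta})\in[t,\infty]$. For at least $N-2n$ indices $i$ there are pairwise disjoint sets $E_i\subset[\min C_1,\max C_{N-1}]$, each a union of at most two open intervals, such that*
$$(1-4\delta)T_i\le|E_i|\le T_i,\qquad\Gamma(v(t))\ge\Gamma_i\quad(t\in E_i).$$

*Proof.* View the pieces of $\alpha$ as intervals in the variable $t$. Discard $C_N$, and discard the at most $n-1$ cores that do not lie in a single piece. It suffices to construct $E_i$ inside each piece for all but one of its remaining cores.

Suppose that $\alpha$ is nonincreasing on the piece, so that $v(t)-t$ is nondecreasing. Then the set $\{t\in C_i:v(t)\in O_i\}$ has diameter at most $|O_i|\le2\delta T_i$. Remove its closed convex hull from the interior of $C_i$. By (5.1), what remains can serve as $E_i$.

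Suppose that $\alpha$ is nondecreasing on the piece, so that $v(t)-t$ is nonincreasing. Go through the cores from left to right. As long as $v(t)\notin O_i$ for all $t\in C_i$, let $E_i$ be the interior of $C_i$. If this first fails at index $j$, choose $t'\in C_j$ with $v(t')\in O_j$, and discard $j$.

For each later core $C_i=[l,r]$ of the piece, we have $v(t')<l$ and $v(r)\ge r$. Let $s=\inf\{t\ge t':v(t)\ge r\}$, so that $s\le r$. Monotonicity gives
$$v(t)\ge r-(s-t)\qquad(t'\le t\le s).$$
Taking $t=t'$ shows that $s-(r-l)>t'$. On $E_i=(s-(r-l),s)$ we therefore have $v(t)\in C_i$. These intervals lie to the right of $t'$, and they are disjoint because $v$ maps them into disjoint cores. ∎

**Theorem 5.3.** *In the model (5.2), under (5.3), every $n\le\delta N/2$ satisfies*
$$\frac{V_n(x)}{V(x)}\le\frac{(1-\rho)^{1-10\delta}+\delta}{(1-\delta)^3(1-\rho)^{4\delta}}.\tag{5.4}$$

*Proof. Upper bound on $V_n$.* Fix a rule $\alpha$ with $n$ pieces, and take the sets of Lemma 5.2. Put
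$$k(t)=(1-\delta)\Gamma_i\min\Big\{1,\frac{\operatorname{dist}(t,E_i^c)}{\delta T_i}\Big\}\qquad(t\in E_i),$$
and $k=0$ elsewhere. Then $(1-9\delta)A\le\int_{E_i}k\le A$, so
$$(1-10\delta)\Lambda\le\int k\le2\Lambda.$$
Let $F(t)=\exp(-\int_t^\infty k)$, and let $f$ be as in Lemma 5.1. The function $F$ is constant on $(-\infty,\delta^2]$ and equals one on $[\max C_{N-1},\infty)$. Its first two derivatives are bounded by $M$. We claim that, with $a=\alpha(y)$,
$$\mathcal A_af(y)\le-ca\qquad(y>0).\tag{5.5}$$
This is clear if $a=0$. Otherwise, in the notation of Lemma 5.1, there are three cases.

1. If $t\ge t_{N-1}$, then $f$ equals its maximum $1$ near $y$. So $\mathcal A_af(y)\le-c$.
2. If $u<1$, then $t<0$ and every claim causes bankruptcy. So $\mathcal A_af(y)=-(c+\lambda)F(t)\le-\eta/M\le-c$, because $c\le M\eta/Z$ and $Z\ge T/\eta$.
3. If $t<t_{N-1}$ and $u\ge1$, then Lemma 5.1 applies, because $v\ge t$. Since $k(t)\le(1-\delta)\Gamma(v)$, it gives $\mathcal A_af(y)\le-\eta a/(My)$. This is at most $-ca$, because $y\le Ze^{-T_N/\eta}\le Z\eta/T_N$.

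Now let $U(y)=(y+Z)^++\mu f(y)/c$. No claim exceeds $Z$, so (5.5) gives $\mathcal A_{\alpha(y)}U(y)\le\mu a-\mu a=0$. Also $\eta\log x\le\delta^2$ and $c(x+Z)\le M\eta$. Theorem 4.1(i) applies to every dividend policy, and yields
$$V_n(x)\le\frac\mu c\big[e^{-(1-10\delta)\Lambda}+\delta\big].\tag{5.6}$$

*Lower bound on $V$.* Put $b_i=e^{t_i/\eta}$. For $i=1,\dots,N$ in turn, use the retention $R_{t-}/b_i$ and pay no dividends until the reserve reaches $b_i$.

For stage $i$, take $F(t)=e^{2\delta\Gamma_i(t-t_i)}$, so that $f(y)=(y/b_i)^{2\delta\Gamma_i\eta}$. Lemma 5.1 gives
$$\frac{b_i}\eta\,\mathcal A_1f(b_i)\ge m(t_i)\,\delta\Gamma_i-M\eta\ge0.$$
By homogeneity, $\mathcal A_{y/b_i}f(y)\ge0$ on $(0,b_i]$. By Theorem 4.1(ii) and the strong Markov property, the expected discount factor on the event that all stages are completed is at least
$$x^{2A\eta}e^{-2\delta NA}\ge(1-\delta)e^{-4\delta\Lambda}.$$

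From $b_N=Z$ on, retain everything and pay dividends at the constant rate $(1-\delta)\mu$. Let $r=Z^{-1}\log(1/\delta)$. Since $\int z^2\nu(dz)\le M\eta Z$,
$$\log\mathbf E\,e^{-r(X_1-(1-\delta)\mu)}\le-\delta\mu r+\tfrac12r^2\Big(\sigma^2+\delta^{-1}\int z^2\nu(dz)\Big)\le r(M\eta-\delta\mu)\le0.$$
Lundberg's supermartingale argument [1] bounds the probability of a later bankruptcy by $e^{-rZ}=\delta$. Hence $V(x)\ge(1-\delta)^3e^{-4\delta\Lambda}\mu/c$. Together with (5.6), this proves (5.4). ∎

The three bounds combine into our main result.

**Theorem 5.4.** *Fix $p,\sigma,x>0$ and $\rho,\varepsilon\in(0,1)$. There are $k_1,k_2>0$ such that, for all sufficiently small $c$,*
$$
\begin{aligned}
1-\rho-\frac6{\log D}\le\Theta_n(c)&\le1-\rho+\varepsilon&&\text{if }1\le n\le k_1\log\log(1/c),\\
\Theta_n(c)&\ge1-\varepsilon&&\text{if }n\ge k_2\log\log(1/c).
\end{aligned}
$$
*The lower bound in the first line holds already for two-threshold strategies.*

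*Proof.* The lower bounds are Theorems 4.2 and 4.3. For the upper bound, choose $\delta$ so that the right side of (5.4) is at most $1-\rho+\varepsilon$. Given a small $c$, let
$$N=\Big\lfloor\frac{\log\log(1/c)}{2B}\Big\rfloor.$$
The function $\eta\mapsto\eta G(T)e^{-T/\eta}$ increases continuously from zero. At $\eta=e^{-BN}$ its logarithm is at least $-\sqrt{\log(1/c)}-O(N)$, which exceeds $\log c$. So it takes the value $c$ at some $\eta$ satisfying (5.3). Theorem 5.3 now applies with $k_1=\delta/(8B)$. ∎

**Remark 5.5.** With adjusted risk rate one, the standing assumption of [7] is that the signed jump measure has first moment in $(0,\mu/2]$. To meet it, add to our example an independent compensated Poisson process with upward unit jumps and intensity $\lambda_+=\rho+\mu/2$.

The generator gains the term $\lambda_+[f(y+a)-f(y)-af'(y)]$. For the functions $f$ in the proof of Theorem 5.3, this term is $O(M\eta/u^2)$. In the upper bound it vanishes in case 1 and whenever $y+1\le e^{\delta^2/\eta}$. In the lower bound $u=b_i$. So it is absorbed exactly like the Brownian term.

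Overshoots of the levels $b_i$ are at most one and can be paid out, at the cost of a factor $1-M\eta$. In the Lundberg estimate, $\sigma^2$ becomes $\sigma^2+\lambda_+$. Hence (5.4) still holds. Letting $\rho\to1$, we see that this standing assumption secures no positive fraction of the optimum for two-threshold strategies. We do not examine the further condition that [7] imposes on the roots of its auxiliary equations.

## 6. Conclusion

We have measured how far a capped linear retention with a dividend barrier can be improved under cheap proportional reinsurance and compound Poisson losses. The improvement is never more than a factor $2/(1-\rho)$. With the other parameters fixed, its supremum over loss measures tends to $1/(1-\rho)$ as the discount rate vanishes. In that limit, a better guarantee requires of order $\log\log(1/c)$ monotone pieces, and the same order already gives nearly the whole optimal return. The extremal loss measures depend on $c$. We have not determined the exact worst-case fraction at a fixed discount rate, or the best constants $k_1$ and $k_2$.
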